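# HOW WIDE MUST A REVIEW TASK BE? SHARP THRESHOLDS FOR OPTIMAL REVIEW LOAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conference can recover the qualities of $n$ papers from about $\lambda^*n$ noisy binary reviews, where $1/\lambda^*$ is the reviewers' average capacity. The standard proof uses tasks that depend on essentially all submissions. We determine the cost of limiting every task to $k$ papers. Let $H$ be the reviewers' Bhattacharyya distance for parallel protocols, and their Kullback–Leibler divergence for adaptive ones. We establish the following results:

- For fixed error probability and $k\sim\gamma\ln n/(\lambda^*H)$, the number of extra tasks over the unrestricted optimum is $\Theta(n)$ if $\gamma<1$, and $n^{3/2-\gamma+o(1)}$ if $1<\gamma<3/2$. If $\gamma>3/2$, it is $O(1)$ for parallel protocols and $O(\ln n)$ for adaptive ones.
- For every $k=o(n)$ and every error probability $\epsilon$ bounded away from one, the optimal number of tasks per paper is asymptotic to $\max\{\lambda^*,\ln(n/\epsilon)/(kH)\}$.
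- The adaptive value of this maximum is attained by a two-phase protocol that sends the ambiguous papers to the second phase.

The lower bounds allow arbitrary Boolean tasks. The upper bounds use only XOR tasks.

## 1 INTRODUCTION

The paper *From Crowds to Codes* (Anonymous), cited below as FCC, models peer review as coding over binary symmetric channels. Its Theorem 4.1 shows that isolated protocols need $\Theta(\ln(n/\epsilon))$ tasks per paper. Its main result on joint protocols, Theorem 4.5, places the optimal total load at fixed $\epsilon$ between $(1-\epsilon)\lambda^*n-O(1)$ and $\lambda^*n+O(\sqrt n)$. For a single noise level, finite-blocklength theory already determines this load up to an additive constant (Polyanskiy et al., 2010; 2011).

Both upper bounds for joint protocols use random codes in which one task can involve the whole conference. Call the largest number of papers involved in a task the *width* of a protocol. How small can the width be before the optimal load changes?

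**Technical contributions**

- Theorem 4.1 attains the unrestricted optimum up to $O(1)$ tasks with logarithmic width, and identifies the optimal constant in front of the logarithm. It also determines the loss at smaller widths, for both parallel and adaptive protocols.
- Theorem 4.2 covers all subexponentially small error probabilities. Any unrestricted protocol can be replaced by an adaptive one of width $(1+\delta)\ln(n/\epsilon)/(\lambda^*D)$, where $D$ is the Kullback–Leibler divergence. The cost is $O(\ln(n/\epsilon))$ tasks in total and a factor $1+o(1)$ in the error.
- Theorem 5.1 gives the leading constant of the load at every sublinear width, interpolating between the two theorems of FCC.

**Conceptual contributions** Errors have two sources. The reports may carry too little information overall, or too little about one paper. We show that these two probabilities essentially add, and that adaptivity helps only with the second. It reduces the necessary width by a factor between two and four. In particular, a two-phase protocol whose reviewers each read one paper still needs a logarithmic load ratio, however the second-phase papers are chosen.

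## 2 RELATED WORKS

Polyanskiy et al. (2010; 2011) obtain the third-order expansion for the binary symmetric channel, without and with feedback. Eq. (2) below is a routine extension of it to several noise levels and serves only as our benchmark. We use their meta-converse and their random-coding union bound.

The closest work on narrow tasks is nonadaptive. Ahn et al. (2019) find the exact recovery threshold for random XOR tasks of constant width. For growing width they obtain the order $\max\{n,n\ln n/k\}$, with a constant-factor gap. Kim & Chung (2021) treat bounded width with heterogeneous workers. Pang et al. (2020) achieve any fixed rate below capacity with width $O(\ln n)$, where the hidden constant may grow as the rate approaches capacity. At polylogarithmic width, their gap to capacity is inverse polylogarithmic. We know of no earlier result that attains even the optimal $\sqrt n$ term on this channel with logarithmic width, or that determines the width needed to do so.

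For single-item tasks, the Bhattacharyya distance governs parallel crowdsourcing (Gao et al., 2016). The Kullback–Leibler divergence governs sequential testing (Wald, 1945) and adaptive noisy queries (Gu et al., 2025). Spending later rounds on uncertain items is also an established idea (Khetan & Oh, 2016; Scarlett, 2019; Basu et al., 2026), and FCC supports it by simulation.

Our proofs borrow random layers from Gallager (1962), independent local obstructions from exact community recovery (Abbe et al., 2016), leave-one-out refinement from Gao et al. (2017), and likelihood stopping rules from variable-length coding (Burnashev, 1976; Polyanskiy et al., 2011). The main new construction re-reviews ambiguous papers together with untouched ones, so that almost no information is wasted.

## 3 CONFERENCE REVIEW PROBLEM

We use the model of FCC, with states relabeled as bits. The quality vector $z\in\{0,1\}^n$ is uniform. Agent $i$ receives a Boolean task $f_i$ and reports
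$$y_i=f_i(z,y_1,\dots,y_{i-1})\oplus\xi_i,$$
where the noises $\xi_i\sim\mathrm{Bernoulli}(q_i)$ are independent of each other and of $z$. The known noise levels follow a fixed histogram $\mathcal D_q$ with finite support in $(0,1/2)$. We order the agents so that any $t$ consecutive ones include $t\mathcal D_q(q)+O(1)$ of level $q$.

Put $w_i=\ln\frac{1-q_i}{q_i}$, $\bar w=\max_i w_i$, and $Z_i=2\sqrt{q_i(1-q_i)}$. With $h$ the binary entropy in bits, define
$$B_i=-\ln Z_i,\quad C_i=(1-h(q_i))\ln2,\quad D_i=(1-2q_i)w_i,\quad V_i=q_i(1-q_i)w_i^2 .$$
Let $B,C,D,V$ be their averages under $\mathcal D_q$. Then $\lambda^*=(\ln 2)/C>1$.

For $x=1-2q_i$ we have $B_i=\sum_{r\ge1}x^{2r}/(2r)$ and $D_i=\sum_{r\ge1}2x^{2r}/(2r-1)$. Comparing terms gives $2<D/B<4$.

### 3.1 REVIEW AND INFERENCE PROTOCOLS

A protocol of *load* $m$ asks $m$ tasks and outputs an estimate $\hat z$. Its *load ratio* is $m/n$, and its error probability is $P_e=\Pr[\hat z\ne z]$. The load is a hard budget. A protocol is *parallel* if its tasks ignore earlier reports, and general protocols are *adaptive*. Randomness can be removed by averaging.

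**Definition 3.1.** A protocol has *width* $k$ if, for every $i$ and every history, $f_i(\cdot,y_1,\dots,y_{i-1})$ depends on at most $k$ coordinates of $z$.

Let $m_k^{\rm par}(n,\epsilon)$ and $m_k^{\rm ad}(n,\epsilon)$ be the least loads of parallel and adaptive width-$k$ protocols with $P_e\le\epsilon$. The unrestricted optimum is $m^*=m_n^{\rm ad}$. A statement about $(m_k,H)$ applies to both $(m_k^{\rm par},B)$ and $(m_k^{\rm ad},D)$.

Let $W_i(0)=1-q_i$ and $W_i(1)=q_i$. The information delivered by the first $m$ agents is
$$J_m=\sum_{i\le m}\ln\big(2W_i(\xi_i)\big).\tag{1}$$
It does not depend on the protocol.

All limits are as $n\to\infty$. We assume $\epsilon\le\epsilon_0$ for a constant $\epsilon_0<1$, and write $L=\ln(n/\epsilon)$. The slack $\eta\in(0,1/20]$ is an arbitrary constant. Positive constants $c,K$ may depend on the fixed parameters and may change between statements.

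## 4 OPTIMIZING THE LOAD RATIO

Our main result measures the price of narrow tasks against the exact unrestricted optimum. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *Fix $\epsilon\in(0,1)$ and $\gamma>0$, and let $k\sim\gamma\ln n/(\lambda^*H)$. Then*
$$m^*(n,\epsilon)=\frac{n\ln2+\sqrt{\lambda^*Vn}\,\Phi^{-1}(1-\epsilon)-\frac12\ln n}{C}+O(1),\tag{2}$$
*and*
$$m_k(n,\epsilon)-m^*(n,\epsilon)=\begin{cases}(1/\gamma-1+o(1))\lambda^*n,&\gamma\le1,\\ n^{3/2-\gamma+o(1)},&1<\gamma<3/2,\\ O(1),&\gamma>3/2,\ \text{parallel},\\ O(\ln n),&\gamma>3/2,\ \text{adaptive}.\end{cases}$$

Thus the linear and $\sqrt n$ terms of (2) become attainable at the same threshold $\gamma=1$. A polynomial loss remains until $\gamma=3/2$. If the error may grow by a factor $1+o(1)$, the first threshold suffices, even for very small $\epsilon$.

**Theorem 4.2.** *Fix $\delta>0$. If $L=o(n)$ and $k\ge(1+\delta)L/(\lambda^*D)$, then for some $\epsilon'=(1+o(1))\epsilon$,*
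$$m_k^{\rm ad}(n,\epsilon')\le m^*(n,\epsilon)+O(L).$$

By Theorem 5.1 below, the constant $1/(\lambda^*D)$ cannot be lowered.

The proofs rest on matching bounds for $P_e$. In the next two lemmas, $\ell=mk/n$ bounds the average number of tasks that involve a paper.

**Lemma 4.3.** *Any width-$k$ protocols with $P_e\le\epsilon_0$ have $m\ge(1-o(1))\lambda^*n$. For large $n$ they also satisfy:*

*(a) $P_e\ge cne^{-(1+3\eta)H\ell}$.*

*(b) If $m=O(n)$ and $k=O(\ln n)$, then*
$$P_e\ge\Pr[J_m\le n\ln2-\ln n]-\tfrac1n+cne^{-(1+3\eta)H\ell}.$$

**Lemma 4.4.** *Let $k=o(n)$, $m\ge n$ and $\ell\to\infty$. There is a randomized parallel XOR protocol of width $k$ and load $m$ whose error, for every $z$ and large $n$, is at most $P_{\rm far}+3ne^{-(1-4\eta)B\ell}$, where*
$$P_{\rm far}\le\begin{cases}\mathbb E\min\{1,K2^ne^{-J_m}/\sqrt n\}&\text{if }m=O(n),\ k=\Omega(\ln n),\\ e^{-\Omega(m)}&\text{if }m/n\to\infty.\end{cases}\tag{3}$$

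To replace $B$ by $D$, an adaptive protocol must find out which papers need more review. A *random $s$-task on $U$* makes $s$ independent draws. Each draw is blank with probability $\eta/\sqrt s$, and is otherwise a uniform paper of $U$. The task asks for the XOR of the drawn states, with multiplicity. We write $|u|$ for Hamming weight.

**Lemma 4.5.** *There are $c,K>0$ such that the following holds for every sufficiently small constant $\alpha>0$. Let $t\ge N/2$ consecutive agents answer independent random $k$-tasks on a set $U$ of $N$ papers, where $N/k$ and $\ell=tk/N$ are sufficiently large.*

*There is a rule that takes the tasks, the reports and a hint $\tilde z\in\{0,1\}^U$, marks a set $A\subseteq U$ as ambiguous, and decides the other papers. For every $z$, with probability at least $1-4Ne^{-(1-5\eta)D\ell}$, the following holds simultaneously for all hints with $|\tilde z\oplus z|\le2\alpha N$: every decision is correct, and $|A|\le K(1+Ne^{-c\ell})$.*

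At logarithmic width, $A$ may contain $n^{1-c'}$ papers for a small $c'>0$. Reviewing them separately would swamp the $\sqrt n$ term in (2). We instead mix them with a reserve of untouched papers. The reports then remain close to uniform until the batch can be approximately decoded, at which point we end the phase. A bounded number of phases suffices.

**Lemma 4.6.** *Let $k=\Omega(\ln n)$ and $k=o(n)$. There is an integer $K$ such that, for large $n$ and every $m\ge Kk$, some adaptive XOR protocol of width $k$ and load $m$ has*
$$P_e\le\Pr[J_{m-Kk}\le n\ln2+Kk]+Kne^{-(1-6\eta)\lambda^*Dk}.$$

## 5 TWO-PHASE REVIEW PROTOCOLS

For the leading term, two phases of fixed length are as good as full adaptivity.

**Theorem 5.1.** *If $\min\{k,L\}=o(n)$, then*
$$\frac{m_k(n,\epsilon)}{n}=(1+o(1))\max\left\{\lambda^*,\frac{\ln(n/\epsilon)}{kH}\right\}.$$
*The adaptive value is attained by two parallel phases, the second of which reviews a set containing the ambiguous papers.*

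This gives an asymptotic counterpart to the experiments of FCC: no rule for choosing second-phase papers, including choosing the promising ones, has a better leading constant.

At $k=1$, the parallel ratio is $(1+o(1))L/B$. For a single noise level, this is twice the coefficient printed in Lemma 4.4 of FCC. It agrees with the estimate $(4q(1-q))^{\lambda/2}$ in their proof.

## 6 CONCLUSION AND DISCUSSION

At fixed error probability, width $\ln n/(\lambda^*H)$ is the threshold for optimal first- and second-order load. A width larger by half is the threshold for removing the remaining polynomial loss.

Several questions remain open. We do not resolve the critical windows at $\gamma=1$ and $\gamma=3/2$, or whether the adaptive $O(\ln n)$ can be replaced by $O(1)$. Theorem 5.1 omits the regime in which both $k$ and $L$ are at least of order $n$. Our inference rules are not computationally efficient. As in FCC, the noise of an agent does not depend on the task.

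## A PRELIMINARY

### A.1 INFORMATION DENSITY

For a deterministic protocol, set $J(v,y)=\ln(2^m\Pr[y\mid z=v])$. The pair $(v,y)$ has probability $2^{-n-m}e^{J(v,y)}$, and at the true state $J(z,y)=J_m$. Exactly $2^m$ pairs satisfy $v=\hat z(y)$. Hence
$$\Pr[\hat z=z,\ J_m\le x]\le2^{-n}e^x.\tag{4}$$

The sum $J_m$ has independent bounded terms, mean $mC+O(1)$ and variance $mV+O(1)$. The Berry–Esseen theorem gives
$$\sup_x\left|\Pr[J_m\le x]-\Phi\left(\frac{x-mC}{\sqrt{mV}}\right)\right|=O(m^{-1/2}).\tag{5}$$
In particular, every unit interval has probability $O(m^{-1/2})$. Let $Q$ be the law under which $\xi$ is uniform. Summing over unit intervals gives, uniformly in $x$,
$$Q[J_m\ge x]=\mathbb E\big[e^{-J_m}\mathbf 1\{J_m\ge x\}\big]=O(e^{-x}/\sqrt m).\tag{6}$$

### A.2 RANDOM XOR TASKS

An XOR task *separates* $u$ if its answers at $z$ and $z\oplus u$ differ. Call $u$ a *competitor* if $z\oplus u$ is at least as likely as $z$ given the reports. For fixed parallel tasks, Markov's inequality applied to the square root of the likelihood ratio gives
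$$\Pr[u\text{ is a competitor}]\le\prod_{i\text{ separating }u}Z_i.\tag{7}$$
If $t$ independent tasks each separate $u$ with probability bounded away from zero, the expectation of this product is $e^{-\Omega(t)}$.

A random $s$-task on $N$ papers separates $u$ with probability $(1-b_s(u))/2$, where
$$b_s(u)=\left(1-2\Big(1-\frac{\eta}{\sqrt s}\Big)\frac{|u|}N\right)^s,\qquad|b_s(u)|\le\max\{e^{-s|u|/N},e^{-2\eta\sqrt s}\}.\tag{8}$$
The two terms in the maximum correspond to a nonnegative and a negative base.

**Lemma A.1.** *Fix $\alpha,c_0>0$, and put $\beta(u)=\sup_{s\ge c_0\ln n}|b_s(u)|$. Let $N\to\infty$, $N\le n$ and $t=O(N)$. If a random $u\in\{0,1\}^N$ is uniform on a fixed set of $(1-o(1))N$ coordinates, then eventually*
$$\mathbb E\big[\mathbf 1\{|u|>\alpha N\}(1+\beta(u))^t\big]\le3.$$

*Proof.* Choose $\delta>0$ with $(3\delta)^{c_0}\le e^{-2}$. If $|1-2|u|/N|\le2\delta$, the base in (8) has absolute value at most $3\delta$. Then $\beta(u)\le n^{-2}$, and the integrand is at most $2$. The complementary event has probability $e^{-\Omega(N)}$ by Hoeffding's inequality. On it the integrand is at most $e^{o(N)}$, because (8) gives $\beta(u)=o(1)$ uniformly over $|u|>\alpha N$. □

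**Lemma A.2.** *Fix $\alpha>0$. Take $m\ge n$ parallel tasks, the $i$th being a fixed XOR plus an independent random $s_i$-task on $[n]$, which is absent if $s_i=0$. Suppose that all $s_i\ge\lfloor\eta k\rfloor$, and that at least $\eta m$ of them are positive. Then the probability $P_{\rm far}$ that some $u$ with $|u|>\alpha n$ is a competitor satisfies (3).*

*Proof.* If $m/n\to\infty$, then (7) and (8) give $P_{\rm far}\le2^ne^{-\Omega(m)}=e^{-\Omega(m)}$.

In the other case, condition on $\xi$. The vector of disagreements between the reports and the answers at $z\oplus u$ has independent coordinates. Each takes either value with probability at most $(1+\beta(u))/2$. So its law is at most $(1+\beta(u))^m$ times the uniform law. By (6), $u$ is a competitor with conditional probability at most $(1+\beta(u))^m\,O(e^{-J_m}/\sqrt m)$. Sum over $u$ using Lemma A.1, cap the result at one, and average over $\xi$. □

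## B PROOFS AND DETAILS FOR SECTION 4

### B.1 LOWER BOUNDS

*Proof of Lemma 4.3.* If $m\le(1-\delta)\lambda^*n$, then (4) at $x=(1-\delta/2)n\ln2$ and Chebyshev's inequality show that the success probability tends to zero. Hence $m\ge(1-o(1))\lambda^*n$. In particular, $m\ge n$ and $k\le\ell$ for large $n$.

We may assume deterministic tasks and maximum likelihood inference. Take $x=-\infty$ in (a), and $x=n\ln2-\ln n$ in (b). Put $g=(1-\epsilon_0)/2$. For every constant $K$,
$$\Pr[\hat z=z,\ J_m>x+K\ell]\ge2g-o(1).\tag{9}$$
This is immediate in (a). In (b) it follows from (4), (5) and $\ell=O(\ln n)$.

In (b), (4) also gives $\Pr[\hat z\ne z,J_m\le x]\ge\Pr[J_m\le x]-1/n$. So in both parts it remains to prove
$$\Pr[\hat z\ne z,\ J_m>x]\ge cne^{-(1+3\eta)H\ell}.\tag{10}$$
The left side does not depend on how ties are broken. Let $e_j$ be the $j$th unit vector, and put
$$\Delta_j=J(z,y)-J(z\oplus e_j,y),\qquad a=(1+2\eta)H\ell.$$

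*Adaptive protocols.* Break ties deterministically. Let $\kappa_i\le k$ count the coordinates whose flip changes the answer to task $i$, at the true state and observed history. It is determined by $z,\xi_1,\dots,\xi_{i-1}$, and
$$\sum_j\Delta_j=\sum_i\kappa_iw_i(-1)^{\xi_i}.$$
The martingale $\sum_i\kappa_i(w_i(-1)^{\xi_i}-D_i)$ has variance at most $mk^2\bar w^2$. Thus $\sum_j\Delta_j\le(1+\eta)nD\ell$ with probability $1-o(1)$.

Let $\mathcal G$ be the set of pairs $(z,y)$ satisfying this inequality, $\hat z(y)=z$, and $J(z,y)>x+a$. By (9), $\Pr[\mathcal G]\ge g$. On $\mathcal G$ every $\Delta_j$ is nonnegative, so at least $\eta n/2$ indices have $\Delta_j\le a$.

For each such index, the pair $(z\oplus e_j,y)$ is an error, has $J>x$, and has at least $e^{-a}$ times the probability of $(z,y)$. These pairs are all distinct, because $y$ determines $z=\hat z(y)$. Their total probability is at least $g\eta ne^{-a}/2$, which proves (10).

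*Parallel protocols.* Break ties uniformly. Let $T_j$ be the set of tasks depending on paper $j$. Since $\sum_j\sum_{i\in T_j}B_i\le(1+\eta)nB\ell$, at least $\eta n/2$ papers have $\sum_{i\in T_j}B_i\le a$. Each of these has $|T_j|=O(\ell)$. Greedy selection among them gives a set $S$ of $\Omega(n/\ell^2)$ papers with disjoint $T_j$.

Fix $z$. For $j\in S$ we have $\Delta_j=\sum_{i\in T}w_i(-1)^{\xi_i}$ for some $T\subseteq T_j$, so these variables are independent. The law of $\xi_T$ has density $\exp(\Delta_j/2-\sum_{i\in T}B_i)$ with respect to $Q$. Under $Q$, $\Delta_j$ is symmetric with variance at most $\sigma^2=O(\ell)$. Chebyshev's inequality gives $Q[-2\sigma\le\Delta_j\le0]\ge3/8$. Therefore
$$\Pr[\Delta_j\le0\mid z]\ge p:=\tfrac38e^{-a-\sigma},\qquad|S|p=\Omega\big(ne^{-(1+3\eta)B\ell}\big).$$

If $Y$ of these events occur, inference succeeds with probability at most $1/(1+Y)$. As $Y$ dominates $\mathrm{Bin}(|S|,p)$, we get $2g\le\mathbb E[1/(1+Y)]\le1/(|S|p)$.

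Using auxiliary coins, thin the events $\{\Delta_j\le0\}$ to independent events $E_j$ of probability exactly $p'=2g^2p$. Then $|S|p'\le g$. Resampling the noise on $T_j$ changes $J_m$ by $O(\ell)$ and makes it independent of $E_j$. So (9) gives $\Pr[E_j,J_m>x]\ge gp'$. By Bonferroni's inequality,
$$\Pr\Big[\bigcup_{j\in S}E_j,\ J_m>x\Big]\ge g|S|p'-\tfrac12(|S|p')^2\ge\tfrac12g|S|p'.$$
On this event inference fails with probability at least $1/2$. Averaging over $z$ proves (10). □

### B.2 PARALLEL REVIEW PROTOCOL

*Proof of Lemma 4.4.* Let $s=\lfloor\eta k\rfloor$ and $b=\lceil n/(k-s)\rceil$. A *layer* consists of $b$ agents of one noise level, each with $k-s$ slots. Place the papers in the slots by a uniformly random injection. Each agent is asked for the XOR of the papers in their slots and an independent random $s$-task.

If $m_q$ agents have level $q$, form $\lfloor(1-\eta)m_q/b\rfloor$ independent layers from them. The remaining agents, at least $\eta m$ in number, receive independent random $k$-tasks. Inference is by maximum likelihood, so an error requires a nonzero competitor $u$. We choose a small constant $\theta$, and then a small constant $\alpha$.

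*Weights $r=|u|\le\theta n/k$.* In one layer, place the $r$ papers of $u$ one at a time. Given the earlier placements, each joins an agent already holding one of them with probability at most $rk/(n-r)\le2\theta$. If this happens $X$ times, at least $r-2X$ agents hold exactly one of these papers. Each such agent separates $u$ unless their random draws hit $u$, which has probability at most $\theta$.

For a layer with parameter $Z$, the expected contribution to (7) is therefore at most
$$\mathbb E(Z+\theta)^{r-2X}\le\big[(Z+\theta)(1+2\theta Z^{-2})\big]^r\le Z^{(1-\eta)r},$$
provided $\theta$ is small. The sum of $-\ln Z$ over all layers is at least $((1-\eta)^2-o(1))B\ell$. So $u$ is a competitor with probability at most $p^r$, where $p=e^{-(1-4\eta)B\ell}$. The union over this range has probability at most $\min\{1,(1+p)^n-1\}\le2np$.

*Weights $\theta n/k<|u|\le\alpha n$.* Apply (7) and (8) to the agents outside the layers. Each $u$ is a competitor with probability at most $e^{-cm}$, where $c$ does not depend on $\alpha$. For small $\alpha$, the union has probability at most $2^{h(\alpha)n}e^{-cm}\le e^{-cm/2}$. This is at most $p$, since $\ell=o(m)$.

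*Weights $|u|>\alpha n$.* Condition on the injections and apply Lemma A.2. □

### B.3 IDENTIFYING AMBIGUOUS PAPERS

*Proof of Lemma 4.5.* In this proof, $o(1)$ refers to $N/k\to\infty$ and $\ell\to\infty$. Set
$$\delta=\frac{\eta D}{2\bar w},\qquad\mu=\frac{D+1}{\delta},\qquad\theta=e^{-\mu},\qquad\rho=\frac{\theta N}{k}.$$

*The rule.* Let $I_j$ be the set of tasks that draw $j$ exactly once. Among vectors within distance $2\alpha N+\rho$ of the hint, let $z^{(j)}$ maximize the likelihood of the reports outside $I_j$. Break ties lexicographically.

For $i\in I_j$, let the vote $v_{ij}$ be $y_i$ XORed with the values of $z^{(j)}$ at the other draws of task $i$. Define
$$\Lambda_j=\sum_{i\in I_j}w_i(-1)^{v_{ij}}.$$
Mark $j$ as ambiguous if $|\Lambda_j|<(1-4\eta)D\ell$. Otherwise decide $0$ if $\Lambda_j>0$, and $1$ if $\Lambda_j<0$.

*Step 1: removing the dependence on the hint.* Let $|u|>\rho$. By (8), each task independently separates $u$ and lies outside $I_j$ with probability at least
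$$\tfrac12\big(1-\max\{e^{-\theta},e^{-2\eta}\}\big)-k/N.$$
So $u$ is a competitor on the tasks outside $I_j$ with probability at most $e^{-c_1t}$, where $c_1$ does not depend on $\alpha$.

There are at most $e^{c_1t/2}$ vectors of weight at most $4\alpha N+\rho$. Indeed, if $k\ge\sqrt\ell$, their number is at most $2^{h(5\alpha)N}$, which suffices for small $\alpha$ because $t\ge N/2$. If $k<\sqrt\ell$, then $t>N\sqrt\ell$, and the bound $2^N$ suffices.

Hence, except with probability $e^{-c_1t/2}\le e^{-D\ell}$, no $u$ with $\rho<|u|\le4\alpha N+\rho$ is such a competitor. For any admissible hint, the search ball contains the radius-$\rho$ ball around $z$, and lies within distance $4\alpha N+\rho$ of $z$. On this event, therefore, $z^{(j)}$ equals the maximizer $\check z^{(j)}$ over the radius-$\rho$ ball around $z$. The latter does not depend on the hint.

*Step 2: few votes are corrupted.* Call $i\in I_j$ corrupted if one of its other draws hits a coordinate where $\check z^{(j)}$ differs from $z$. Let $X_j$ count the corrupted tasks.

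Condition on $I_j$ and on the tasks and reports outside it. This fixes $\check z^{(j)}$. The tasks in $I_j$ remain independent, and each is corrupted with probability at most $(k-1)\rho/(N-1)\le\theta$. Since $|I_j|$ is binomial with mean at most $\ell$,
$$\mathbb Ee^{\mu X_j}\le\mathbb E(1+\theta e^\mu)^{|I_j|}\le e^\ell.$$
Thus $\Pr[X_j>\delta\ell]\le e^{-D\ell}$.

Put $G_j=\sum_{i\in I_j}w_i(-1)^{\xi_i}$. By Steps 1 and 2, except with probability $2Ne^{-D\ell}$, all papers and all admissible hints satisfy
$$|(-1)^{z_j}\Lambda_j-G_j|\le2\bar w\delta\ell=\eta D\ell.\tag{11}$$

*Step 3: decisions are correct.* Under (11), a wrong decision on $j$ implies $G_j\le-(1-5\eta)D\ell$. Since $\mathbb Ee^{-G_j}=1$, this has probability at most $e^{-(1-5\eta)D\ell}$.

*Step 4: few papers are ambiguous.* Under (11), an ambiguous paper has $G_j<(1-3\eta)D\ell$. Let $Y$ count the papers satisfying this inequality. Choose $\sigma>0$ with $\sigma\bar w\le1$ and $\sigma\bar w^2\le\eta D/2$. Put $c=\sigma\eta D/2$ and $K=\lceil D/c\rceil$.

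Fix a set $S$ of $K$ papers, and let $\nu_i=|\{j\in S:i\in I_j\}|$. The $\nu_i$ are i.i.d., with
$$\Pr[\nu_i=1]\ge(1-\eta-o(1))Kk/N,\qquad\Pr[\nu_i\ge2]\le(Kk/N)^2.$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Ee^{-\sigma\nu_iw_i(-1)^{\xi_i}}\le1-\Pr[\nu_i=1](\sigma D_i-\sigma^2\bar w^2)+O(k^2/N^2).$$
Multiplying over $i$ gives $\mathbb E\exp(-\sigma\sum_{j\in S}G_j)\le e^{-\sigma K(1-2\eta)D\ell}$. So all papers of $S$ are counted by $Y$ with probability at most $e^{-2cK\ell}$. It follows that $\mathbb E\binom YK\le N^Ke^{-2cK\ell}$.

Since $\binom YK\ge(Y/K)^K$ for $Y\ge K$, Markov's inequality gives
$$\Pr[Y>K(1+Ne^{-c\ell})]\le e^{-cK\ell}\le e^{-D\ell}.$$
A union bound over the four steps completes the proof. □

### B.4 ADAPTIVE REVIEW PROTOCOL

*Proof of Lemma 4.6.* Let $c,K_0$ be the constants of Lemma 4.5. Take $\alpha$ small enough for that lemma, with $h(\alpha)<\eta/4$. Put
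$$R=\left\lceil\frac{4\ln n}{ck}\right\rceil=O(1),\qquad\Gamma=ne^{\lambda^*Dk},$$
so that $\ln\Gamma=O(k)$.

Partition the papers into batches $F_1,\dots,F_R$. For $r\ge2$, batch $F_r$ has size $n_r=\lceil n^{(R-r+1)/R}\rceil$. Batch $F_1$ holds the remaining $n_1=(1-o(1))n$ papers. We have $k=o(n_r)$ for all $r$, because $R\ge2$ forces $k=O(\ln n)$.

*The protocol.* Start with $A_0=\emptyset$. Phase $r$ works on $U=F_r\cup A_{r-1}$. Write $N=|U|$, $t^-=\lceil(1-\eta)\lambda^*N\rceil$ and $t^+=\lceil3\lambda^*N\rceil$. Let $\pi$ be the exact posterior of $z_U$ given all earlier tasks and reports. Within a phase, we index agents from one.

1. Ask independent random $k$-tasks on $U$, and track
$$M_t=\sum_{v\in\{0,1\}^U}\pi(v)e^{S_t(v)},\qquad S_t(v)=\sum_{i\le t}\ln\big(2W_i(y_i\oplus f_i(v))\big).$$
Stop at the first time $\tau$ with $M_\tau\ge\Gamma$. Abort if $\tau<t^-$, or if the phase has not stopped by time $t^+$.
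2. As the hint, take the center of a radius-$\alpha N$ ball whose current posterior mass exceeds $1/2$. Abort if there is none.
3. Apply Lemma 4.5 to the first $t^-$ tasks. Keep its decisions, and let $A_r$ be its ambiguous set. Abort if $|A_r|>K_0(1+Nn^{-2/R})$.

By induction, in the absence of an abort, $|A_r|=o(n_{r+1})$ for $r<R$, and $|A_R|\le2K_0$. Thus $N=(1+o(1))n_r$ in every phase.

Finally, give each paper of $A_R$ enough direct reviews that majority vote errs with probability at most $e^{-\lambda^*Dk}$. By Hoeffding's inequality, this takes at most $K_1k$ tasks in total, for a constant $K_1$.

*Each phase finds an admissible hint.* Condition on the history before the phase, and write $z$ for $z_U$. For the analysis, imagine that all $t^+$ tasks are answered. Split $M_t=M_t^{\rm near}+M_t^{\rm far}$ according to whether $|v\oplus z|\le\alpha N$. The batch $F_r$ is untouched, so $\pi$ is uniform on its coordinates. We need three estimates.

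(i) For every $z$ and $t\le t^+$, Lemma A.1 gives
$$\mathbb E[M_t^{\rm far}\mid z]=\sum_{|v\oplus z|>\alpha N}\pi(v)\prod_{i\le t}\big(1+(1-2q_i)^2b_k(v\oplus z)\big)\le3.$$
So $M_t^{\rm far}<\Gamma/2$ for all $t\le t^+$, except with probability $6t^+/\Gamma=O(e^{-\lambda^*Dk})$.

(ii) Given $z$, each $S_t(v)$ has independent bounded increments with means at most $C_i$. For $t\le t^-$, Hoeffding's inequality gives
$$\Pr[S_t(v)>(1-\eta/2)N\ln2\mid z]\le e^{-c_2N},$$
where $c_2$ does not depend on $\alpha$. Decrease $\alpha$ if necessary, so that a union bound over $t\le t^-$ and the at most $2^{h(\alpha)N}$ near vectors gives $e^{-\Omega(N)}$. Since $\pi(v)\le2^{-n_r}$, outside this event
$$M_t^{\rm near}\le2^{(h(\alpha)-\eta/2+o(1))N}\le1\qquad\text{for all }t\le t^-.$$

(iii) For $z$ drawn from $\pi$, we have $\pi(z)\ge4^{-N}$ except with probability $2^{-N}$. Also $S_{t^+}(z)\ge\frac52N\ln2$ except with probability $e^{-\Omega(N)}$. Then $M_{t^+}\ge2^{N/2}\ge\Gamma$.

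Together these imply $t^-<\tau\le t^+$. At time $\tau$, the far vectors have posterior mass $M_\tau^{\rm far}/M_\tau<1/2$. So the radius-$\alpha N$ ball around $z$ has mass above $1/2$. A hint therefore exists, and its ball intersects this one. It is thus within $2\alpha N$ of $z$.

Lemma 4.5 holds simultaneously for all such hints, so it does not matter that the hint depends on the reports. It applies with $\ell\ge(1-\eta)\lambda^*k\ge k/2$. Hence $e^{-c\ell}\le n^{-2/R}$, and on its good event step 3 does not abort. Summing over the phases and the final direct reviews, the probability of an abort or a wrong decision is $O(ne^{-(1-6\eta)\lambda^*Dk})$.

*The load.* Let $T$ be the total number of tasks in the $R$ phases, and now index agents globally. Fix the protocol's random seed. Within a phase, $M_t$ is $2^t$ times the conditional probability of its first $t$ reports. One report multiplies $M_t$ by at most $2$, so $M_t\le2\Gamma$ up to and including the stopping time.

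By the chain rule, every $t\le T$ therefore satisfies
$$2^{-n}e^{J_t}\le2^t\Pr[y_1,\dots,y_t]\le(2\Gamma)^R.$$
The first inequality keeps only the true state in the sum over all states. Thus $T\ge t$ implies $J_t\le n\ln2+R\ln(2\Gamma)$.

Choose an integer $K\ge K_1$ with $R\ln(2\Gamma)\le Kk$, large enough to cover the constant in the failure probability above. The protocol exceeds $m$ tasks only if $T\ge m-Kk$, and hence only if $J_{m-Kk}\le n\ln2+Kk$. Truncating it at $m$ tasks proves the lemma. □

### B.5 PROOFS OF THE THEOREMS

*Proof of Theorem 4.1.* Put $x_0=n\ln2-\frac12\ln n$, and let $m_0$ be the fraction in (2), rounded to an integer. By (5), for $d,r=o(\sqrt n)$,
$$\Pr[J_{m_0+d}\le x_0+r]=\epsilon+\frac{(\kappa+o(1))(r-Cd)+O(1)}{\sqrt n},\tag{12}$$
where $\kappa=\Phi'(\Phi^{-1}(\epsilon))/\sqrt{\lambda^*V}>0$. The constant in $O(1)$ does not depend on $d$ or $r$. Throughout, $m=m_0+d$.

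*Unrestricted lower bound.* Let $d$ be constant. By (12), there is $K$, independent of $d$, such that $\Pr[x_0-K<J_m\le x_0]\ge n^{-1/2}$ for large $n$. Hence
$$Q[J_m>x_0-K]\ge e^{-x_0}n^{-1/2}=2^{-n}.$$
For each $z$, report vectors correspond bijectively to noise vectors, even for an adaptive protocol. So at least $2^m$ pairs $(z,y)$ have $J(z,y)>x_0-K$. These are the most probable pairs, and inference succeeds on exactly $2^m$ pairs. Therefore $P_e\ge\Pr[J_m\le x_0-K]$.

By (12), this exceeds $\epsilon$ when $d$ is a sufficiently negative constant. Extra tasks cannot hurt, so $m^*\ge m_0-O(1)$.

*Upper bounds for $\gamma>1$.* For $0\le d=o(\sqrt n)$, both $H\ell$ and $\lambda^*Hk$ equal $(\gamma+o(1))\ln n$. By (6), the expectation in (3) is at most $\Pr[J_m\le x_0+\ln K]+O(n^{-1/2})$. Lemmas 4.4 and 4.6, together with (12), give protocols with
$$P_e\le\epsilon-\frac{(\kappa C+o(1))d-O(a_n)}{\sqrt n}+n^{1-(1-7\eta)\gamma}.$$
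Here $a_n=1$ in the parallel case and $a_n=\ln n$ in the adaptive case.

If $\gamma>3/2$, take $\eta$ small and $d$ a large multiple of $a_n$. This gives $m_k\le m_0+O(a_n)$. The parallel case also gives $m^*\le m_0+O(1)$, which completes (2).

If $1<\gamma<3/2$, take $d=\lceil n^{3/2-\gamma+\delta}\rceil$ for any small $\delta>0$, and take $\eta<\delta/(7\gamma)$. Again $P_e\le\epsilon$.

*Lower bound for $1<\gamma<3/2$.* Take $d=\lceil n^{3/2-\gamma-\delta}\rceil$ with $0<\delta<3/2-\gamma$, and take $\eta<\delta/(4\gamma)$. If a width-$k$ protocol of load $m$ had $P_e\le\epsilon$, then Lemma 4.3(b) and (12) would give
$$P_e\ge\epsilon-O\left(\frac{d+\ln n}{\sqrt n}\right)+n^{1-(1+4\eta)\gamma}>\epsilon.$$
This is a contradiction, so $m_k-m^*=n^{3/2-\gamma+o(1)}$.

The case $\gamma\le1$ follows from (2) and Theorem 5.1, whose proof below uses only the lemmas. □

*Proof of Theorem 4.2.* We may reduce the width to $k=\lceil(1+\delta)L/(\lambda^*D)\rceil$, which is $\Omega(\ln n)$ and $o(n)$. Choose $\eta$ with $(1-6\eta)(1+\delta)>1$. The last term in Lemma 4.6 is then $o(\epsilon)$.

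Let $m=m^*(n,\epsilon)$. Applying (4) to an optimal protocol gives
$$\Pr[J_m\le n\ln2-L]\le\epsilon+e^{-L}.$$
By Hoeffding's inequality, some $t=O(L)$ satisfies $\Pr[J_{m+t}-J_m\le L+Kk]\le e^{-L}$. Hence
$$\Pr[J_{m+t}\le n\ln2+Kk]\le(1+2/n)\epsilon.$$
Now apply Lemma 4.6 with load $m+t+Kk$. □

## C PROOFS AND DETAILS FOR SECTION 5

*Proof of Theorem 5.1.* Let $\lambda_0=\max\{\lambda^*,L/(kH)\}$. Lemma 4.3 gives $m/n\ge(1-o(1))\lambda^*$ and $(1+3\eta)Hmk/n\ge L-O(1)$. Since $L\to\infty$ and $\eta$ is arbitrary, the lower bound follows.

For the upper bound we may pass to subsequences. If $L=o(n)$, replace $k$ by $\min\{k,\lceil\sqrt{nL}\rceil\}$, which leaves $\lambda_0$ unchanged for large $n$. So assume $k=o(n)$, and put $m=\lceil(1+10\eta)\lambda_0n\rceil$.

Then $H\ell\ge(1+10\eta)L$. Since $(1-5\eta)(1+10\eta)\ge1+\eta$,
$$ne^{-(1-5\eta)H\ell}\le\epsilon e^{-\eta L}=o(\epsilon).\tag{13}$$

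Along a further subsequence, either $m/n\to\infty$ or $m=O(n)$. In the latter case $k=\Omega(\ln n)$. Because $mC\ge(1+10\eta)n\ln2$, Hoeffding's inequality then bounds the expectation in (3) by $e^{-\Omega(m)}$. In both cases $P_{\rm far}\le e^{-\Omega(m)}=o(\epsilon)$, since $L=O(\ell)=o(m)$.

For $H=B$, Lemma 4.4 and (13) give error $o(\epsilon)$ for every $z$. This proves the parallel bound.

For $H=D$, ask $m$ independent random $k$-tasks in the first phase. By Lemma A.2, the maximum likelihood estimate is within $\alpha n$ of $z$, except with probability $o(\epsilon)$. Use it as the hint in Lemma 4.5. By (13), except with probability $o(\epsilon)$, all decisions are correct and $|A|\le\eta n$.

Enlarge $A$ to $n'=\lceil\eta n\rceil$ papers. In the second phase, run the parallel protocol on them with error target $\epsilon/2$. Its guarantee holds for every state vector, so the selection of these papers causes no difficulty. Its load is
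$$O\left(n'\max\left\{\lambda^*,\frac{\ln(2n'/\epsilon)}{kB}\right\}\right)=O(\eta)\lambda_0n,$$
with a constant independent of $\eta$. The total error is at most $\epsilon$, and the total load is $(1+O(\eta))\lambda_0n$. Letting $\eta\to0$ completes the proof. □
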